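# Quorum SGD is near-optimal on corrupted strongly convex losses, across smoothness classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In quorum stochastic gradient descent (QSGD), noisy gradient agents are attracted to their spatial mean. Boffi and Slotine found in simulations that an intermediate attraction best removes the effect of spurious oscillations in the loss. We prove that this mechanism is close to optimal among all algorithms in the following setting. The observed loss on $\mathbb R^n$ is uniformly within $\Delta$ of a $\lambda$-strongly convex function, its curvature and initial suboptimality are polynomially bounded, and the agents receive isotropic Gaussian noise. A smoothness class for the uncorrupted loss is specified by an arbitrary bound $\omega(y)\ge 2\lambda\|y\|^2$ on its second differences. In every such class, QSGD with a constant gain and noise level reaches, in polynomially many steps, an error within a factor $O(\log^4 n)$ of the best that polynomially many queries can guarantee. The proof gives a variational formula for this minimax error, accurate to the same factor. For losses with condition number $\kappa\ge2$, QSGD is optimal up to constants, with error of order $\Delta\min\{\sqrt{\kappa n/\log n},\,n/\log n\}$. Uncoupled agents with polynomial resources have worst-case error at least of order $n\Delta/\log n$ already for $\kappa=2$, even with adaptive changes of the noise level and arbitrary post-processing.

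## 1 Introduction

Elastic averaging SGD (Zhang et al., 2015) runs several copies of stochastic gradient descent and ties each to a common variable by a spring. Boffi and Slotine (2020) related this scheme to quorum sensing, and introduced the variant QSGD, whose common variable is the mean of the agents. Their convergence theory concerns strongly convex losses and synchronized agents. Their simulations point to a further effect. On a loss corrupted by rapid oscillations, weakly coupled agents scatter and strongly coupled agents stall, while agents at an intermediate gain gather near minima of the uncorrupted loss. This raises two questions. Does coupling achieve something that independent runs cannot? If so, could a different algorithm achieve much more?

We answer both in the standard model of approximately convex optimization. An algorithm observes a loss $f$ and is judged on a convex loss $g$ with $\sup|f-g|\le\Delta$. For example, $f$ may be an empirical risk and $g$ the expected risk. There are two main approaches to this problem. Simulated annealing reaches error of order $n\Delta$ without using any smoothness of $g$ (Belloni et al., 2015). Gradient descent on an isotropically smoothed loss does better when $g$ is regular enough. Building on Singer and Vondrák (2015), Risteski and Li (2016) proved that the better of the two is optimal, up to logarithms, for Euclidean Lipschitz functions on a ball. The admissible corruption in other Euclidean classes is studied by Pasechnyuk et al. (2023) and Loginov et al. (2026). Zhang et al. (2017) and Jin et al. (2018) treat local minima of nonconvex $g$.

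These results fix one notion of smoothness at a time. We consider every class of $\lambda$-strongly convex losses defined by a second-difference bound $\omega(y)\ge2\lambda\|y\|^2$. This covers Lipschitz and Hölder-gradient conditions in arbitrary norms, as well as matrix bounds on the Hessian. To each class we attach an effective dimension $d_\omega(k)$, which counts the directions in which the loss confines an agent more strongly than a spring of gain $k$ does. For problems of polynomial size, we show that the minimax error under a polynomial query budget is

$$\varepsilon_\omega=\min_{k\in\{\lambda,2\lambda,\dots,n\lambda\}}\ \Delta\left(\frac k\lambda+\frac{d_\omega(k)}{\log n}\right)\tag{1}$$

up to a factor $O(\log^4n)$. QSGD with isotropic noise attains this error at the minimizing gain, and needs no other information about $\omega$. In anisotropic classes, (1) can improve on the guarantees of both annealing and isotropic smoothing by nearly $\sqrt n$. We also prove a separation of nearly $\sqrt n$ between QSGD and uncoupled agents whose noise levels change polynomially many times.

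Several ingredients have earlier sources. The connection between elastic coupling and local entropy is due to Baldassi et al. (2016) and Chaudhari et al. (2018). Benefits of averaging on a particular rough landscape, tensor PCA, were found by Biroli et al. (2020) and Das and Schramm (2026). Our upper bound decouples the agents with an auxiliary Gaussian variable, as in Bauerschmidt and Bodineau (2019). It uses small Fisher information in place of mixing, as in Balasubramanian et al. (2022) and Liu et al. (2024). Our lower bound hides a random function behind a deterministic one, as the earlier lower bounds do. Its main new step turns any function of large effective dimension into a hard family within the same smoothness class.

Sec. 2 collects definitions and the published results that we use. Sec. 3 bounds the error of QSGD at a given gain. Sec. 4 proves the lower bound and the main result, Thm. 4.1. Sec. 5 treats uncoupled agents, and Sec. 6 lists what remains open.

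## 2 Mathematical preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm and $Z$ is a standard Gaussian vector. The letters $c,C$ denote positive absolute constants, and $n\ge12$. A probability measure $\nu$ has mean $m_\nu$. Its relative entropy and relative Fisher information with respect to $\pi$ are

$$\mathrm{KL}(\nu|\pi)=\int\log\frac{d\nu}{d\pi}\,d\nu,\qquad I(\nu|\pi)=\int\Big\|\nabla\log\frac{d\nu}{d\pi}\Big\|^2d\nu .$$

### 2.1 Smoothness classes

**Definition 2.1** (Smoothness class). For any function $\omega:\mathbb R^n\to[0,\infty]$, let $\mathcal C_\omega$ be the set of convex $h:\mathbb R^n\to\mathbb R$ such that

$$h(x+y)+h(x-y)-2h(x)\le\omega(y)\qquad\text{for all }x,y.$$

The choice $\omega(y)=L\|y\|^2$ gives the $L$-smooth convex functions, and $\omega(y)=y^{\mathsf T}Ay$ gives those with $\nabla^2h\preceq A$. A convex function that is $1$-Lipschitz in a norm $|\cdot|$ belongs to the class with $\omega=2|\cdot|$.

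**Lemma 2.1.** *The class $\mathcal C_\omega$ is closed under translation, the reflection $x\mapsto-x$, addition of affine functions, multiplication by numbers in $[0,1]$, and finite-valued averages. It also contains every finite convex function that is a pointwise infimum of its members.*

*Proof.* The first sentence is immediate from the definition. If $h=\inf_\alpha h_\alpha$, then $h(x+y)+h(x-y)\le2h_\alpha(x)+\omega(y)$ for each $\alpha$. Take the infimum over $\alpha$. ∎

In particular, all of these operations preserve $L$-smoothness.

### 2.2 QSGD in continuous and discrete time

With $p$ agents, gain $k$, and isotropic noise of temperature $T>0$, QSGD is the system

$$dx^i=\big(-\nabla f(x^i)+k(x^\bullet-x^i)\big)dt+\sqrt{2T}\,dW^i,\qquad x^\bullet=\frac1p\sum_ix^i.\tag{2}$$

It is the Langevin diffusion on $\mathbb R^{np}$ for the measure

$$\Pi\propto e^{-U/T},\qquad U=\sum_i\Big(f(x^i)+\frac k2\|x^i-x^\bullet\|^2\Big).$$

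The Euler scheme with step $\eta>0$ is obtained by freezing the drift on each interval $[j\eta,(j+1)\eta)$. We write $\eta=0$ for (2) itself. The agents start independently from $\mathcal N(0,(T/k)I)$ and stop at a uniformly random time in $[0,t_f]$. When $\eta>0$, the horizon $t_f$ is a multiple of $\eta$.

Let $\mu_t$ be the joint law at time $t$. If $\nabla U$ is $L$-Lipschitz and $\eta<1/(6L)$, then

$$\frac1{t_f}\int_0^{t_f}I(\mu_t|\Pi)\,dt\le\frac{2\,\mathrm{KL}(\mu_0|\Pi)}{Tt_f}+\frac{8L^2np\,\eta}{T}.\tag{3}$$

For $\eta=0$ this follows from entropy dissipation. For $\eta>0$ it is the main theorem of Balasubramanian et al. (2022), rescaled to temperature $T$. No convexity is required.

### 2.3 Background on log-concave measures and Gaussian geometry

We use five published facts. In the first two, $\pi\propto e^{-u/T}$ with $u-\frac k2\|\cdot\|^2$ convex.

**(F1)** For every $\nu$,
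$$\mathrm{KL}(\nu|\pi)\le\frac T{2k}I(\nu|\pi),\qquad\|m_\nu-m_\pi\|^2\le\frac{2T}k\mathrm{KL}(\nu|\pi).$$
Changing $u$ by at most $\Delta$ in supremum norm multiplies the constant in the first inequality by at most $e^{2\Delta/T}$. That inequality passes to product measures with the same constant (Bakry et al., 2014, Chs. 5 and 9).

**(F2)** If $X\sim\pi$ and $\varphi$ is convex, then $\mathbb E\varphi(X-m_\pi)\le\mathbb E\varphi(\sqrt{T/k}\,Z)$ (Hargé, 2004).

**(F3)** If $\varphi$ is $1$-Lipschitz, then $\operatorname{Var}\varphi(Z)\le1$ and $\mathbb P(\varphi(Z)-\mathbb E\varphi(Z)\ge s)\le e^{-s^2/2}$. A uniform unit vector $u\in\mathbb R^n$ satisfies $\mathbb P(|u_1|\ge s)\le2e^{-ns^2/2}$.

**(F4)** (Pisier's inequality.) Let $|\cdot|$ be a norm on $\mathbb R^j$, let $v:\mathbb R^j\to\mathbb R^j$ satisfy $|v|\le1$, and put $H=\mathbb E[v(Z)Z^{\mathsf T}]$. Then $\mathbb E|HZ|\le C\log(j+1)$ (Pisier, 1989, Ch. 2).

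**(F5)** (Low $M^*$ estimate.) A symmetric convex body $K\subset\mathbb R^j$ has a central section of dimension $\lceil j/2\rceil$ with Euclidean radius at most $Cj^{-1/2}\,\mathbb E\sup_{y\in K}\langle Z,y\rangle$ (Vershynin, 2018, Sec. 9.4).

### 2.4 Assumptions

Fix $\lambda,\Delta>0$ and a function $\omega$.

**Assumption 2.1.** A *problem* is a pair $(f,g)$ in which $g\in\mathcal C_\omega$ is $\lambda$-strongly convex and $\sup|f-g|\le\Delta$. We write $g^*=\min g$. The problem has *size* at most $B\ge1$ if $\nabla f$ is $B\lambda$-Lipschitz and $g(0)-g^*\le B\Delta$.

The size will affect running times, but not the accuracy that QSGD attains.

**Assumption 2.2.** For all $y$, $\omega(y)\ge2\lambda\|y\|^2$.

The class contains no $\lambda$-strongly convex function unless $\omega(y)\ge\lambda\|y\|^2$, so this asks only for a factor of two of room. It is used only in the lower bounds.

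**Definition 2.2** (Minimax error). Let $a\ge1$. Consider randomized algorithms that know $\omega,\lambda,\Delta$ and make at most $n^a$ adaptive queries. Each query returns the value and all existing derivatives of $f$ at a point. We define $\mathcal E_\omega(a)$ as the infimum, over such algorithms, of the worst expected error $\mathbb Eg(\hat x)-g^*$ of the output $\hat x$ on problems of size at most $3n^2$.

## 3 Coupling and corruption

In this section we bound the error of QSGD by two terms. One increases with the gain and accounts for the corruption. The other accounts for the spread of the agents.

### 3.1 An effective dimension

For a convex $h$ and a center $z$, let

$$\pi^h_{k,z}\propto\exp\Big(-\frac1T\Big(h(x)+\frac k2\|x-z\|^2\Big)\Big).$$

Let $X$ have this law, with mean $m$. Integration by parts gives

$$\mathbb E\nabla h(X)=k(z-m),\qquad\mathbb E\langle\nabla h(X),X-y\rangle=nT-k\,\mathbb E\langle X-z,X-y\rangle$$

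for every fixed $y$. Taking $y=z$ and $y=m$, we obtain

$$\mathbb E\langle\nabla h(X),X-z\rangle\le\mathbb E\langle\nabla h(X),X-m\rangle=nT-k\operatorname{tr}\operatorname{Cov}X.\tag{4}$$

**Definition 3.1** (Effective dimension). At temperature $T$,

$$d_\omega(k)=\sup_{h\in\mathcal C_\omega,\ z\in\mathbb R^n}\Big(n-\frac kT\operatorname{tr}\operatorname{Cov}\pi^h_{k,z}\Big).$$

**Lemma 3.1.** *We always have $0\le d_\omega(k)\le n$. If $\omega$ is measurable, then $Td_\omega(k)\le\frac12\mathbb E\,\omega(2\sqrt{T/k}\,Z)$. If $\omega(y)=y^{\mathsf T}Ay$, then $d_\omega(k)=\operatorname{tr}A(A+kI)^{-1}$.*

*Proof.* The first claim is immediate, taking $h=0$ for the lower bound. For the second, convexity, Jensen's inequality and (F2) give

$$\mathbb E\langle\nabla h(X),X-m\rangle\le\mathbb Eh(2X-m)-\mathbb Eh(X)\le\mathbb Eh\big(m+2\sqrt{T/k}\,Z\big)-h(m).\tag{5}$$

The claim follows by the symmetry of $Z$. For the third, the Cramér–Rao inequality gives

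$$\operatorname{Cov}X\succeq T\big(\mathbb E\nabla^2h(X)+kI\big)^{-1}\succeq T(A+kI)^{-1}.$$

Equality holds for $h(x)=\frac12x^{\mathsf T}Ax$. ∎

### 3.2 QSGD convergence analysis

We first show that an agent has small error if its law is close to the uncorrupted equilibrium around a center, and that center is close to its mean.

**Lemma 3.2.** *Let $g\in\mathcal C_\omega$ be $\lambda$-strongly convex and let $k\ge\lambda$. For every $z$ and every probability measure $\nu$ with a mean,*

$$\int g\,d\nu-g^*\le3Td_\omega(k)+\frac k\lambda\Big(7T\,\mathrm{KL}(\nu|\pi^g_{k,z})+2k\|m_\nu-z\|^2\Big).$$

*Proof.* Write $d=d_\omega(k)$ and $K=T\,\mathrm{KL}(\nu|\pi^g_{k,z})$. Let $X\sim\pi^g_{k,z}$ have mean $m$. The affine function

$$l(x)=\mathbb E\big[g(X)+\langle\nabla g(X),x-X\rangle\big]$$

has gradient $v=k(z-m)$. Put $h=g-l\in\mathcal C_\omega$. Then $\pi^g_{k,z}=\pi^h_{k,m}$. Strong convexity, Jensen's inequality and (4) give

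$$h(x)\ge\frac\lambda2\|x-m\|^2,\qquad h(m)\le\mathbb Eh(X)=\mathbb E\langle\nabla g(X),X-m\rangle\le Td.$$

Let $X'\sim\pi^{h/2}_{k,m}$. By convexity, and by (4) applied to $h/2$,

$$\mathbb Eh(X')\le h(m)+\mathbb E\langle\nabla h(X'),X'-m\rangle\le3Td.$$

Jensen's inequality then shows that

$$\mathbb Ee^{h(X)/2T}=\big(\mathbb Ee^{-h(X')/2T}\big)^{-1}\le e^{3d/2}.$$

The variational formula for relative entropy now gives $\int h\,d\nu\le2K+3Td$.

Let $x^*$ minimize $g$. Since $g^*\ge l(x^*)+\frac\lambda2\|x^*-m\|^2$,

$$l(m_\nu)-g^*\le\langle v,m_\nu-m\rangle+\frac{\|v\|^2}{2\lambda}\le K+\frac{\|v\|^2}\lambda.$$

The last step uses $k\ge\lambda$ and the bound $k\|m_\nu-m\|^2\le2K$ from (F1). The same bound gives $\|v\|^2\le2k^2\|m_\nu-z\|^2+4kK$. The result follows from $\int g\,d\nu=\int h\,d\nu+l(m_\nu)$. ∎

**Theorem 3.1** (Error of QSGD at a given gain). *Consider a problem of size at most $B$. Let $k\ge\lambda$ and $p\ge nT/\Delta$, and set*

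$$F_0=\mathbb Eg(x^1(0))-g^*+2\Delta+\frac{nT}2\log\frac k\lambda.$$

*Suppose that*

$$t_f\ge\frac{2F_0}{k\Delta}\,e^{2\Delta/T},\qquad0\le\eta\le\frac{k\Delta\,e^{-2\Delta/T}}{8nT(B\lambda+k)^2}.$$

*Then, at the random stopping time,*

$$\mathbb Eg(x^\bullet)-g^*\le\mathbb Eg(x^1)-g^*\le23\,\frac k\lambda\,\Delta+3Td_\omega(k).\tag{6}$$

*Proof.* We first bound the Fisher information. Since $f\ge g^*-\Delta+\frac\lambda2\|\cdot-x^*\|^2$,

$$\log\int e^{-U/T}\le-\frac{p(g^*-\Delta)}T+\frac{np}2\log\frac{2\pi T}\lambda.$$

The initial law has differential entropy $\frac{np}2\log(2\pi eT/k)$, and its expected spring energy is at most $npT/2$. Hence $\mathrm{KL}(\mu_0|\Pi)\le pF_0/T$.

The gradient of $U$ is $(B\lambda+k)$-Lipschitz, and the condition on $\eta$ implies $\eta<1/(6(B\lambda+k))$. Let $\mu$ be the joint law at the stopping time. By (3) and the convexity of Fisher information,

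$$I(\mu|\Pi)\le\frac{2pk\Delta}{T^2}\,e^{-2\Delta/T}.\tag{7}$$

Next we decouple the agents. For the analysis only, define $z=x^\bullet+\sqrt{T/(pk)}\,Z$ with $Z$ independent of the agents. The identity

$$\sum_i\|x^i-x^\bullet\|^2+p\|z-x^\bullet\|^2=\sum_i\|x^i-z\|^2$$

shows that, under $\Pi$, the conditional law of the agents given $z$ is the product $\Pi_z=(\pi^f_{k,z})^{\otimes p}$. Here $\pi^f_{k,z}$ is defined by the same formula as for convex functions.

Let $\mu_z$ be the conditional law under $\mu$. The density $d\mu_z/d\Pi_z$ equals $d\mu/d\Pi$ times a factor that depends only on $z$. Therefore $\mathbb E\,I(\mu_z|\Pi_z)=I(\mu|\Pi)$.

The agents are exchangeable, so under $\mu_z$ they share a marginal $\nu_z$. Superadditivity of relative entropy, (F1) and (7) give

$$T\,\mathbb E\,\mathrm{KL}(\nu_z|\pi^f_{k,z})\le\frac Tp\,\mathbb E\,\mathrm{KL}(\mu_z|\Pi_z)\le\frac{T^2e^{2\Delta/T}}{2kp}\,I(\mu|\Pi)\le\Delta.$$

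Since $d\pi^f_{k,z}/d\pi^g_{k,z}\le e^{2\Delta/T}$, it follows that $T\,\mathbb E\,\mathrm{KL}(\nu_z|\pi^g_{k,z})\le3\Delta$. Also $m_{\nu_z}=\mathbb E[x^\bullet\mid z]$, so

$$k\,\mathbb E\|m_{\nu_z}-z\|^2\le k\,\mathbb E\|x^\bullet-z\|^2=nT/p\le\Delta.$$

Applying Lemma 3.2 to $\nu_z$ and averaging over $z$ proves the second inequality in (6). The first follows from convexity and exchangeability. ∎

### 3.3 Discussion

The corruption can change the joint potential $U$ by $p\Delta$, so a direct perturbation bound on the mixing time would be exponential in $p$. The proof needs equilibrium only conditionally on the center, where the price is the single-agent factor $e^{2\Delta/T}$.

Synchronization in the sense of contraction theory is not needed either. The sufficient condition of Boffi and Slotine (2020) asks that $k$ exceed every eigenvalue of $-\nabla^2f$. The bound (6) does not involve the curvature of $f$ at all.

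## 4 Optimality analysis

We now show that the tradeoff in (6) constrains every algorithm. In this section $T=\Delta/\log n$, so that (1) reads

$$\varepsilon_\omega=\min_{q\in\{1,\dots,n\}}\big(q\Delta+Td_\omega(q\lambda)\big).$$

Assumptions 2.1 and 2.2 are in force. We fix $a\ge1$ and put $M=(a+1)\log n$.

### 4.1 Hiding a random loss

**Lemma 4.1.** *Let $g$ be a random $\lambda$-strongly convex member of $\mathcal C_\omega$, with finite mean $\phi=\mathbb Eg$. Suppose that every realization is $2n\lambda$-smooth, satisfies $g(0)-g^*\le n\Delta$, and differs from $\phi$ by an $n\sqrt{\lambda\Delta}$-Lipschitz function. Suppose also that, for each fixed $x$,*

$$\mathbb P\big(|g(x)-\phi(x)|\ge\Delta/2\big)\le3e^{-M},\qquad\mathbb P\big(g(x)-g^*\ge\varepsilon\big)\ge\tfrac12.$$

*Then $\mathcal E_\omega(a)\ge\varepsilon/4$.*

*Proof.* Let $\chi$ be the odd function whose derivative is $0$ on $[0,\Delta/2]$, rises linearly to $1$ on $[\Delta/2,\Delta]$, and equals $1$ afterwards. Set $f=\phi+\chi(g-\phi)$.

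Since $|\chi(s)-s|\le\Delta$, we have $|f-g|\le\Delta$. The gradient $\nabla f=(1-\chi')\nabla\phi+\chi'\nabla g$ has Lipschitz constant at most $2n\lambda+(2/\Delta)n^2\lambda\Delta\le3n^2\lambda$. Thus $(f,g)$ has size at most $3n^2$.

Fix the algorithm's random seed and run it on $\phi$. Its queries and output $\hat x$ do not depend on $g$. With probability at least $1-3n^ae^{-M}\ge3/4$, we have $f=\phi$ in a neighborhood of each query, and then the run on $f$ is identical. So the error on $(f,g)$ is at least $\varepsilon$ with probability at least $1/4$. Averaging over the seed and over $g$ proves the claim. ∎

A simple family gives a bound common to all classes. For a unit vector $u$ and $D>0$, define

$$g_u(x)=\frac{3\lambda}4\|x\|^2-\frac{\lambda D}{100}\,\langle u,x\rangle\Big(1-\frac{\|x\|^2}{D^2}\Big)_+^3.\tag{8}$$

The Hessian of the second term has norm at most $0.42\lambda$. Hence $\lambda I\preceq\nabla^2g_u\preceq2\lambda I$, and $g_u\in\mathcal C_\omega$. Because $\nabla g_u(0)=-\lambda Du/100$, symmetry places the minimizer at $su$ for some $s\in[D/200,D/100]$. Consequently,

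$$g_u(x)-g_u^*\ge c\lambda D^2\qquad\text{whenever }\langle u,x\rangle\le0.\tag{9}$$

Take $u$ uniform and $\lambda D^2=\Delta\sqrt{n/M}$. Then $\phi=\frac{3\lambda}4\|\cdot\|^2$, the difference $g_u-\phi$ is $\lambda D$-Lipschitz, and $|g_u(x)-\phi(x)|\le\lambda D^2|\langle u,x\rangle|/(100\|x\|)$. By (F3) and (9), Lemma 4.1 applies and gives

$$\mathcal E_\omega(a)\ge c\,\Delta\sqrt{n/M}.\tag{10}$$

### 4.2 A hard family inside a given class

The next lemma starts from a single member of the class that grows quickly on a subspace. We raise its minimum by Gaussian smoothing, place a lower well at a random location, and take the convex envelope. At any fixed point the envelope gives the hidden well only a small weight, so its value is insensitive to the location of the well.

**Lemma 4.2.** *Let $h\in\mathcal C_\omega$ be even and $2n\lambda$-smooth, with $h(0)=0$. Let $V$ be a subspace of dimension $j$, and let $q$ satisfy $\sqrt{n/M}\le q\le2^{-11}j/M$. Suppose that*

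$$h(y)\ge q\Delta\quad\text{for all }y\in V\text{ with }\|y\|^2\ge r^2:=2^{-21}\frac{j\Delta}{Mq\lambda}.$$

*Then $\mathcal E_\omega(a)\ge q\Delta/16$.*

*Proof.* Set

$$\varepsilon=q\Delta,\quad D=\sqrt{\varepsilon/\lambda},\quad G=\varepsilon/r,\quad\rho=16r,\quad t_0=2\rho^2/D^2,\quad\sigma=\sqrt{2M/j}.$$

Then $r/D=2^{-10}/(q\sigma)$. The conditions on $q$ give $\varepsilon\le2^{-11}n\Delta$ and

$$t_0\le\tfrac12,\qquad GD\sigma\le\varepsilon,\qquad t_0GD\sigma=\Delta/2.\tag{11}$$

*Step 1: two members of the class.* Let $|\cdot|_S$ be the gauge of the symmetric convex set $S=\{h\le\varepsilon\}$. Convexity gives $h\ge\varepsilon|\cdot|_S-\varepsilon$, and the hypothesis gives $\varepsilon|y|_S\ge G\|y\|$ on $V$. Define the seminorm

$$N(x)=\inf_{y\in V}\big(\varepsilon|x-y|_S+G\|y\|\big).$$

It satisfies $N\le\varepsilon|\cdot|_S$ everywhere and $N(y)=G\|y\|$ on $V$. Since $h\le n\lambda\|\cdot\|^2$, we also have $N(x)\le\sqrt{n\lambda\varepsilon}\,\|x\|$.

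Let $\xi$ be a centered Gaussian vector in $V$ with covariance $I_V/j$. Define

$$h_1(x)=\inf_w\big(h(x-w)+N(w)\big),\qquad h_2(x)=\mathbb Eh_1(x+\rho\xi).$$

By Lemma 2.1, both are $2n\lambda$-smooth members of $\mathcal C_\omega$. They are even and $1$-Lipschitz with respect to $N$. Moreover $\max(0,N-\varepsilon)\le h_1\le N$. As $\frac34\le\mathbb E\|\xi\|\le1$ and $G\rho=16\varepsilon$,

$$11\varepsilon\le h_2(0)=\min h_2\le16\varepsilon.$$

*Step 2: the random loss.* Let $\zeta$ be an independent copy of $D\xi$. For $t\in[0,1]$, put

$$\Psi_x(t,\zeta)=\inf\Big\{(1-t)h_2(x_1)+t\big(h_1(x_2-\zeta)+2\varepsilon\big)\ :\ (1-t)x_1+tx_2=x\Big\}.$$

This is a partial infimum of a sum of perspectives of convex functions, so it is jointly convex in $(x,t)$. It satisfies $\Psi_x(0,\zeta)=h_2(x)$, and it is $tG$-Lipschitz in $\zeta\in V$. Define

$$F_\zeta(x)=\inf_{0\le t\le1}\Psi_x(t,\zeta),\qquad g(x)=\frac12F_\zeta(x)+\frac\lambda2\|x\|^2.$$

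Writing $x_i=x+w_i$ with $(1-t)w_1+tw_2=0$ exhibits the convex function $F_\zeta$ as an infimum of averages of translates of $h_1$, plus constants. Therefore $F_\zeta$ belongs to $\mathcal C_\omega$, is $2n\lambda$-smooth, and is $\sqrt{n\lambda\varepsilon}$-Lipschitz.

The second differences of $g$ are at most $\omega(y)/2+\lambda\|y\|^2\le\omega(y)$. Also $g(0)-g^*\le8\varepsilon$. So $g$ meets the regularity conditions of Lemma 4.1. It remains to verify the two probability bounds at a fixed $x$.

*Step 3: the weight $t$ is small.* Write $x_2=\zeta+w$. We have $h_1(w)\ge N(w)-\varepsilon$, and $h_2$ is $1$-Lipschitz with respect to $N$. The terms in $N(w)$ cancel, leaving

$$\Psi_x(t_0,\zeta)\ge\psi(\zeta)+t_0\varepsilon,\qquad\psi(\zeta):=(1-t_0)\,h_2\Big(\frac{x-t_0\zeta}{1-t_0}\Big).$$

Let $\rho_0^2=(1-t_0)^2\rho^2+t_0^2D^2$. The choice of $t_0$ ensures $\rho_0\ge\rho$. Combining the two independent Gaussian vectors gives

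$$\mathbb E\psi=(1-t_0)\,\mathbb Eh_1\Big(\frac{x+\rho_0\xi}{1-t_0}\Big)\ge\mathbb Eh_1(x+\rho_0\xi)\ge h_2(x).$$

The first inequality uses convexity and $h_1(0)=0$. The second is Jensen's inequality.

The variable $Y=(\mathbb E\psi-\psi)/t_0$ is centered and $G$-Lipschitz in $\zeta$. By (F3) and (11), $\mathbb P(Y\ge s\varepsilon)\le e^{-Ms^2}$ for $s\ge0$. The last two displays show that

$$\Psi_x(0,\zeta)-\Psi_x(t_0,\zeta)\le t_0(Y-\varepsilon).$$

Let $\tilde F=\inf_{0\le t\le t_0}\Psi_x(t,\zeta)$. Convexity in $t$ now yields

$$0\le\tilde F-F_\zeta(x)\le(Y-\varepsilon)_+.\tag{12}$$

The right side vanishes with probability at least $1-e^{-M}$. Its expectation is at most $\varepsilon e^{-M}<\Delta/2$.

*Step 4: concentration and suboptimality.* The function $\tilde F$ is $t_0G$-Lipschitz in $\zeta$. By (F3) and (11), $|\tilde F-\mathbb E\tilde F|<\Delta/2$ with probability at least $1-2e^{-M}$. Together with (12), this gives $|F_\zeta(x)-\mathbb EF_\zeta(x)|<\Delta$ with probability at least $1-3e^{-M}$. That is the first probability bound in Lemma 4.1.

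Since $t_0\le\frac12$, we have $\tilde F\ge\frac12(11\varepsilon+2\varepsilon)$. So $g(x)\ge13\varepsilon/4$ with probability at least $1-e^{-M}$. On the other hand, $\|\zeta\|^2\le4D^2$ with probability at least $3/4$, and then

$$g^*\le g(\zeta)\le\varepsilon+\frac\lambda2\|\zeta\|^2\le3\varepsilon.$$

Thus $g(x)-g^*\ge\varepsilon/4$ with probability at least $1/2$. Lemma 4.1 gives $\mathcal E_\omega(a)\ge\varepsilon/16$. ∎

### 4.3 From effective dimension to a subspace

To apply Lemma 4.2 we must find the subspace $V$. The following geometric estimate is of the kind proved by Milman and Pisier (1987). We include a derivation from (F4) and (F5).

**Lemma 4.3.** *For every nonzero seminorm $|\cdot|$ on $\mathbb R^n$, there is a subspace $V$ of some dimension $j\ge1$ on which*

$$|y|\ge\frac{c\,\mathbb E|Z|}{\sqrt j\,\log^2n}\,\|y\|.$$

*Proof.* By restricting to the orthogonal complement of the kernel, we may assume that $|\cdot|$ is a norm. Let $|\cdot|_*$ be its dual. The gradient $v$ of the norm exists almost everywhere and satisfies $|v|_*=1$.

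The matrix $H=\mathbb E[v(Z)Z^{\mathsf T}]$ is the Hessian at $0$ of the convex function $x\mapsto\mathbb E|x+Z|$. It is therefore symmetric and positive semidefinite. Its trace is $\mathbb E\langle v(Z),Z\rangle=\mathbb E|Z|$. So its eigenvalues $s_1\ge s_2\ge\cdots$ satisfy $i\,s_i\ge\mathbb E|Z|/(1+\log n)$ for some $i$.

Let $P$ project onto the span of the first $i$ eigenvectors. Since $H^2\succeq s_i^2P$, the vector $HZ$ is distributed as $s_iPZ$ plus an independent centered Gaussian. Jensen's inequality and (F4) give

$$\mathbb E|PZ|_*\le\frac{\mathbb E|HZ|_*}{s_i}\le\frac{C\,i\log^2n}{\mathbb E|Z|}.$$

The left side bounds the Gaussian width of the unit ball of $|\cdot|$ within the range of $P$. Apply (F5) to this ball. ∎

**Lemma 4.4.** *Let $k=q\lambda$ with $q\ge1$, and suppose that $Td_\omega(k)>16q\Delta$. Then there are an even, $2k$-smooth $h\in\mathcal C_\omega$ with $h(0)=0$, and a subspace $V$ of some dimension $j$, such that*

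$$h(y)\ge q\Delta\quad\text{for all }y\in V\text{ with }\|y\|^2\ge\Lambda jT/k,$$

*where $\Lambda=C\log^4n\ge1$. Moreover, $q\Delta\le\Lambda jT$.*

*Proof.* After a translation, there is $h_0\in\mathcal C_\omega$ such that $X\sim\pi^{h_0}_{k,0}$ satisfies $nT-k\operatorname{tr}\operatorname{Cov}X>16q\Delta$. Let $\gamma=\mathcal N(0,\frac T{2k}I)$, and consider the local entropy

$$\Phi(y)=-T\log\int e^{-h_0(y+w)/T}\gamma(dw)=\inf_\nu\Big(\int h_0(y+w)\,\nu(dw)+T\,\mathrm{KL}(\nu|\gamma)\Big).$$

The infimum may be taken over compactly supported $\nu$. By Prékopa's theorem $\Phi$ is convex, so $\Phi\in\mathcal C_\omega$ by Lemma 2.1. The function $k\|y\|^2-\Phi(y)$ is $T$ times a log-Laplace transform, and hence convex. Thus $\Phi$ is $2k$-smooth.

Give $(X,Y)$ the joint density proportional to

$$\exp\big(-(h_0(x)+k\|x-y\|^2+k\|y\|^2)/T\big).$$

Then $X\sim\pi^{h_0}_{k,0}$ and $Y\sim\pi^\Phi_{2k,0}$. Given $X$, the law of $Y$ is $\mathcal N(X/2,\frac T{4k}I)$. It follows that

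$$nT-2k\operatorname{tr}\operatorname{Cov}Y=\tfrac12\big(nT-k\operatorname{tr}\operatorname{Cov}X\big)>8q\Delta.$$

Let $m=\mathbb EY$ and $s=\sqrt{2T/k}$, and define

$$h(y)=\tfrac12\big(\Phi(m+y)+\Phi(m-y)\big)-\Phi(m).$$

Applying (4) and (5) to $\Phi$ at gain $2k$ gives $\mathbb Eh(sZ)>8q\Delta$.

Since $h$ is nonnegative and $2k$-smooth, $\|\nabla h\|^2\le4kh$. So $\sqrt h$ is $\sqrt k$-Lipschitz, and (F3) gives $\operatorname{Var}\sqrt{h(sZ)}\le2T$. A mean and a median differ by at most one standard deviation. If $h(sZ)$ had a median at most $q\Delta$, we would obtain

$$\mathbb Eh(sZ)\le\big(\sqrt{q\Delta}+\sqrt{2T}\big)^2+2T\le8q\Delta,$$

which is false. Hence $S=\{h\le q\Delta\}$ satisfies $\mathbb P(sZ\notin S)\ge\frac12$, and $\mathbb E|Z|_S\ge1/(2s)$.

Lemma 4.3 now gives a subspace $V$ on which $|y|_S\ge1$ whenever $\|y\|^2\ge\Lambda jT/k$. At such points $h(y)\ge q\Delta$. The final claim follows from $h(y)\le k\|y\|^2$. ∎

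### 4.4 The minimax error

**Theorem 4.1** (Near-optimality of quorum coupling). *Let Assumptions 2.1 and 2.2 hold, with $n\ge12$ and $T=\Delta/\log n$.*

*(i) Take $p=n$ agents and the gain that attains (1). On every problem of size at most $B$, the Euler scheme for QSGD, with the horizon and step size of Thm. 3.1, achieves*

$$\mathbb Eg(x^\bullet)-g^*\le23\,\varepsilon_\omega$$

*in $O(n^6B^3)$ steps.*

*(ii) For every $a\ge1$,*

$$\mathcal E_\omega(a)\ge\frac{c\,\varepsilon_\omega}{a\log^4n}.$$

*The constants do not depend on $\omega$, $\lambda$ or $\Delta$.*

*Proof.* (i) Smoothness of $f$ gives $\mathbb Eg(x^1(0))-g^*\le(B+2)\Delta+BnT/2$. Hence $F_0\le CnB\Delta$. Since $e^{2\Delta/T}=n^2$, Thm. 3.1 applies with $t_f=O(n^3B/k)$ and $1/\eta=O(n^3B^2k)$.

(ii) If $\varepsilon_\omega<18\Delta$, the claim follows from (10). Otherwise let $q_1=\lfloor\varepsilon_\omega/(18\Delta)\rfloor$. Since $\varepsilon_\omega\le\Delta+nT$, we have $1\le q_1\le n$. The definition of $\varepsilon_\omega$ gives

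$$Td_\omega(q_1\lambda)\ge\varepsilon_\omega-q_1\Delta>16q_1\Delta.$$

Put $\Lambda'=(a+1)\Lambda$. Lemma 4.4 provides $h$ and a subspace $V$ of dimension $j$, with $q_1\le\Lambda'j/M$ and

$$h(y)\ge q_1\Delta\quad\text{for all }y\in V\text{ with }\|y\|^2\ge\frac{\Lambda'j\Delta}{Mq_1\lambda}.$$

Let $q=2^{-21}q_1/\Lambda'$. This choice satisfies the growth condition of Lemma 4.2, as well as $q\le2^{-11}j/M$. If $q\ge\sqrt{n/M}$, that lemma gives $\mathcal E_\omega(a)\ge q\Delta/16$. If not, (10) gives $\mathcal E_\omega(a)\ge cq\Delta$. Finally, $q\Delta\ge c\,\varepsilon_\omega/(a\log^4n)$. ∎

For $B=3n^2$, part (i) uses $O(n^{13})$ gradient evaluations. So for fixed $a\ge14$ and large $n$, the theorem determines $\mathcal E_\omega(a)$ up to a factor $O(\log^4n)$.

*Remark 4.1.* The class need not be known. Run QSGD once for each of the $n$ gains in (1), and keep the output with the smallest value of $f$. This selection costs at most $2\Delta$. The resulting error is at most $25\varepsilon_\omega$, simultaneously for every $\omega$ with $g\in\mathcal C_\omega$.

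### 4.5 Specialization to smooth losses

For Euclidean smoothness we may take $V=\mathbb R^n$, and the logarithmic loss disappears.

**Corollary 4.1.** *Let $\omega(y)=L\|y\|^2$ with $\kappa=L/\lambda\ge2$. Then*

$$\varepsilon_\omega\asymp\Delta\min\Big\{\sqrt{\frac{\kappa n}{\log n}},\ \frac n{\log n}\Big\},\qquad\mathcal E_\omega(a)\ge\frac ca\,\varepsilon_\omega.$$

*For $\kappa\le n/\log n$, QSGD attains this order of error at the gain $k\asymp\sqrt{\lambda Ln/\log n}$.*

*Proof.* Lemma 3.1 gives $d_\omega(q\lambda)=n\kappa/(\kappa+q)$. Minimizing over $q$ yields the formula and the gain.

For the lower bound, let $\kappa'=\min\{\kappa,n/M\}$, and take

$$h=\tfrac12\kappa'\lambda\|\cdot\|^2,\qquad V=\mathbb R^n,\qquad q=2^{-11}\sqrt{\kappa'n/M}.$$

Apply Lemma 4.2 if $q\ge\sqrt{n/M}$, and (10) otherwise. ∎

The first two estimates in Lemma 3.1 correspond to the two earlier methods. The bound $d_\omega\le n$ gives the annealing rate. The second bound is the cost of isotropic Gaussian smoothing, which is the picture of SGD proposed by Kleinberg et al. (2018).

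Coupling can do better than both guarantees. Let $\omega(y)=y^{\mathsf T}Ay$, where $A$ has $\lfloor\sqrt n\rfloor$ eigenvalues equal to $n^2\lambda$ and the rest equal to $2\lambda$. Neither estimate then gives an error below order $n\Delta/\log n$. However, $d_\omega(k)=O(\sqrt n)$ at $k\asymp\lambda\sqrt n$. So QSGD has error $O(\sqrt n\,\Delta)$, without knowing the eigenvectors of $A$.

## 5 Uncoupled agents

Without coupling, each agent follows

$$dx^i=-\nabla f(x^i)\,dt+\sqrt{2T^i_t}\,dW^i.\tag{13}$$

A single such equation at a reduced temperature also models fully synchronized, large-batch SGD. We show that neither extreme reaches the rate of Cor. 4.1.

**Definition 5.1** (Uncoupled method). An uncoupled method with budget $n^a$ runs at most $n^a$ agents according to (13), for time at most $n^a/\lambda$. Their initial points are chosen independently of $f$. Each temperature $T^i_t\in[0,\infty)$ is piecewise constant and changes at most $n^a$ times. The temperatures and the final output may depend arbitrarily on the past trajectories of all agents, and on the values and derivatives of $f$ along them.

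This includes annealing, tempering and replica exchange with polynomially many temperature updates, followed by any averaging or selection. The hard example uses the slowing of diffusion in a rough potential (Zwanzig, 1988). Cold agents are trapped by ripples, and entropy keeps hot agents away from the minimizer.

**Theorem 5.1** (The cost of removing the coupling). *Fix $a\ge1$, and let $n$ be sufficiently large in terms of $a$. For every uncoupled method with budget $n^a$, there is a problem of size at most $n^{4a+5}$, with $\lambda I\preceq\nabla^2g\preceq2\lambda I$ and $g(0)-g^*\le n\Delta$, on which*

$$\mathbb Eg(\hat x)-g^*\ge\frac{c\,n\Delta}{a\log n}.$$

*On the same problem, continuous-time QSGD with $n$ agents has error $O(\Delta\sqrt{n/\log n})$ with horizon $t_f=O(n^3/\lambda)$.*

*Proof.* The last statement follows from Thm. 3.1 and Cor. 4.1, since $F_0=O(n\Delta)$ for such $g$.

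For the lower bound, let $M'=(6a+5)\log n$ and $\lambda D^2=n\Delta/(768M')$. Rescale space, time and the loss so that $\lambda=D=1$. Set $T_0=12/n$ and $\delta=n^{-2a-2}$. Then $\Delta=64T_0M'$.

Choose a center $x_c$ uniformly in the ball of radius $4$, and choose $u=\pm e_1$ with equal probability. With $g_u$ as in (8), define

$$g(x)=g_u(x-x_c),\qquad f(x)=g(x)+\Delta\cos\big(\|x-x_c\|/\delta\big).$$

This problem satisfies the stated bounds. With probability at least $1-n^a2^{-n}$, all agents start at distance at least $2$ from $x_c$. We condition on such a start.

Outside the unit ball around $x_c$, the loss is radial and does not depend on $u$. Until an agent reaches this ball, its distance $r$ from $x_c$ satisfies

$$dr=\Big(-\frac32r+\frac\Delta\delta\sin\frac r\delta+\frac{(n-1)T}r\Big)dt+\sqrt{2T}\,d\beta,\tag{14}$$

where $T$ is its current temperature and $\beta$ is a Brownian motion. We follow $\varphi(r)=r^{-\alpha}$, with $\alpha=n/2-2$, through each phase of constant temperature.

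*Phases with $T\ge T_0$.* Let $w(r)$ be $\exp(\Delta\cos(r/\delta)/T)$ divided by its average over one period. Then $w\le e^{128M'}$. Define

$$\varphi_T(r)=\int_r^\infty|\varphi'(s)|\,w(s)\,ds.$$

Integrals of $w-1$ over intervals are at most $2\pi\delta$ in absolute value, and $|\varphi'|$ is decreasing. Integration by parts therefore gives $|\varphi_T-\varphi|\le2\pi\delta\alpha\le4n\delta$ on $[1,\infty)$.

When the generator of (14) is applied to $\varphi_T$, the sine terms cancel. The result is

$$w\,\alpha\,r^{-\alpha-2}\Big(\frac32r^2-\frac{nT}2\Big).$$

This is nonpositive for $r\le2$, and at most $ne^{128M'}2^{-\alpha}$ for $r\ge2$. During the phase, $\varphi(r)$ thus increases by at most $8n\delta$, plus the time integral of this bound, plus the increment of a continuous local martingale.

*Phases with $T<T_0$.* Divide time into intervals of length $\tau=4\delta^2/\Delta$. Let $\Omega$ be the event that $\beta$ oscillates by less than $\delta/\sqrt{2T_0}$ on each of them. There are at most $n^{5a+4}$ intervals. Each fails with probability at most $2e^{-\Delta/(64T_0)}=2e^{-M'}$, so $\mathbb P(\Omega^c)\le2n^{-a-1}$.

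On $\Omega$, the noise displacement over a duration $s$ within the phase is less than

$$\delta\Big(2+\frac s\tau\Big)=2\delta+\frac\Delta{4\delta}\,s.$$

Every subinterval of $[1,2]$ of length $9\delta$ contains an interval of length $2\delta$ on which $\sin(r/\delta)\ge\frac12$. There the drift in (14) is at least $\Delta/(4\delta)$, so the agent cannot cross it inward. Hence $\min(r,2)$ falls by at most $9\delta$ during the phase, and $\varphi(r)$ increases by at most $9\delta\alpha+2^{-\alpha}\le8n\delta$.

*Combining the phases.* Sum over the at most $n^a+1$ phases. For large $n$, on $\Omega$ and up to the hitting time of $r=1$,

$$\varphi(r_t)\le b+\mathcal M_t,\qquad b=20n^{-a-1},$$

where $\mathcal M$ is a continuous local martingale started at $0$. Since $\varphi\ge0$ and $\varphi(1)=1$, hitting $r=1$ on $\Omega$ requires $\mathcal M$ to reach $1-b$ before $-2b$. This has probability at most $2b$.

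By a union bound, no agent reaches the unit ball around $x_c$ with probability $1-O(1/n)$. On that event, runs with the same randomness give the same output for both signs of $u$. By (9), this output has error at least $c\lambda D^2$ for one of the signs. Averaging over $x_c$ and $u$ completes the proof. ∎

## 6 Conclusion

We determined, up to a factor $O(\log^4n)$, how accurately polynomially many queries can minimize a uniformly corrupted strongly convex loss, for problems of polynomial size in any second-difference class satisfying Assumption 2.2. The answer is a minimum over the gain of a spring, and QSGD with isotropic noise attains it. For smooth losses the guarantee is optimal up to constants, and already at condition number two it is out of reach of the uncoupled methods of Sec. 5.

We do not know whether the factor $\log^4n$ can be removed in general. The polynomial running time has not been optimized. Classes defined by third or higher differences are not covered, nor is state-dependent minibatch noise. The uncorrupted loss must also be strongly convex, so the results explain the removal of oscillations within a basin. They do not explain the choice between basins seen in the double-well simulations of Boffi and Slotine.
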